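# A Short Proof of the Sample Complexity of Learning Noisy-Or Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, elementary proof of the theorem of Halpern & Sontag (2013) on learning a bipartite noisy-or network of known structure from its observed layer alone. The proof measures the error of each moment relative to its size. In this measure, removing a hidden variable adds one small term to the error, and learning a hidden variable reduces to a network with a single parent and no noise. We recover the original bound for every mixture-learning subroutine and remove its restriction on the target accuracy. We also analyze one explicit subroutine in full, so the only outside results used are binomial tail bounds. With this subroutine, the sample size is logarithmic in the inverse failure probability.

## 1 Introduction

We revisit the sample complexity of learning a noisy-or network whose graph is given and whose top layer is hidden. The standard example is the QMR-DT diagnostic model (Shwe *et al.*, 1991), in which unobserved diseases cause observed symptoms.

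Halpern & Sontag (2013) learn such networks by alternating two operations. One recovers the parameters of a disease from three symptoms that share no other cause. The other divides learned diseases out of the moments, which exposes new triplets. Their main result, Theorem 2 both there and here, bounds the number of samples this requires.

Their argument has two layers. The first, which their paper outlines, follows additive errors through the successive divisions and requires the target accuracy to be small. The second bounds the error of one learning step, using the analysis of a randomized spectral algorithm for general mixtures (Anandkumar *et al.*, 2012).

We keep their induction over the depth of the schedule and simplify what goes into it. Negative moments are products, so it is natural to track *relative* errors. The analysis of an adjustment is then the statement that relative errors add. Moreover, the other causes of a triplet's symptoms only rescale its moments, and rescaling preserves relative errors. We can therefore discard those causes when analyzing a learning step. What remains is the variance and third central moment of one Bernoulli variable.

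The resulting proof uses no matrices, eigenvalue gaps, random projections or matching of mixture components. The theorem for an arbitrary subroutine needs only Lemma 2 and the induction in Section 3.3. Lemma 1 takes the place of the spectral analysis.

## 2 Background

The diseases $D_1,\dots,D_n$ are independent Bernoulli variables with priors $p_k$. Noise is represented by a disease $D_0$ with $p_0=1$, which is not counted as a parent. Given the diseases, the symptoms $S_j$ are independent, and $\Pr(S_j=0\mid D)=\prod_{k=0}^n f_{k,j}^{D_k}$. For $k\ge1$, the graph has an edge from $D_k$ to $S_j$ exactly when $f_{k,j}<1$.

Let $K\ge1$ be the largest in-degree of a symptom, $f_{\max}$ the largest failure probability on an edge, and $p_{\min},p_{\max}$ the extreme values of $p_1,\dots,p_n$. We write

$$\mu=\bar M_{\min}=\min_j\Pr(S_j=0),\qquad \gamma=1-f_{\max},\qquad \kappa=\min\{p_{\min},1-p_{\max}\},$$

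and assume that all three are positive.

The *negative moment* $\bar M_A$ is the probability that every symptom in the set $A$ is absent. Averaging over each disease separately writes it as a product of *influences* (Heckerman, 1990):

$$\bar M_A=\prod_{k=0}^n I_{k,A},\qquad I_{k,A}=1-p_k+p_k\prod_{j\in A}f_{k,j}.\tag{1}$$

**Moments are bounded below.** For $p,x,y\in[0,1]$,

$$(1-p+pxy)-(1-p+px)(1-p+py)=p(1-p)(1-x)(1-y)\ge0 .$$

Hence $I_{k,A}\ge\prod_{j\in A}I_{k,\{j\}}$, and so $\bar M_A\ge\prod_{j\in A}\bar M_{\{j\}}$. Since every influence is at most 1,

$$\mu^3\le\bar M_A\le I_{k,A}\le1\qquad\text{for }|A|\le3.\tag{2}$$

**Relative errors add.** The *error* of an estimate $\hat y$ is $|\hat y-y|$. For $y>0$, its *relative error* is $|\hat y-y|/y$. If the relative errors $r_i$ of $\hat y_1,\dots,\hat y_s$ sum to at most $\sigma\le\frac12$, then for any choice of signs,

$$\prod_i\hat y_i^{\pm1}\ \text{ estimates }\ \prod_i y_i^{\pm1}\ \text{ with relative error at most }2\sigma.\tag{3}$$

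Indeed, each $(\hat y_i/y_i)^{\pm1}$ lies between $1-r_i$ and $(1-r_i)^{-1}$. Their product therefore lies between $1-\sigma$ and $(1-\sigma)^{-1}\le1+2\sigma$.

### 2.1 Related Work

Algorithm 1, Definitions 1–3, Theorems 1 and 2, and the plan of inducting on depth are due to Halpern & Sontag (2013). They derive identifiability from a uniqueness result for $2\times2\times2$ tensors (ten Berge, 1991). Their explicit sample bound rests on Anandkumar *et al.* (2012), whose estimator uses singular subspaces, a random rotation and an eigendecomposition. Our comparisons are with the argument as outlined in Halpern and Sontag's paper, together with these two inputs.

Jernite *et al.* (2013) prove polynomial sample bounds for a related algorithm that uses quartets and also finds the graph. Arora *et al.* (2017) learn randomly generated noisy-or networks by tensor decomposition of pointwise mutual information. That statistic, like Eq. 6 of Halpern & Sontag, normalizes moments so that causes private to one symptom cancel. We use the same cancellation inside the error analysis. Gordon *et al.* (2023) treat mixtures of product distributions with any number of components, through singular value estimates.

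Solving a two-class model with three binary observations from its central moments is classical (Lazarsfeld & Henry, 1968; Pearl & Tarsi, 1986). Algorithm 2 is that solution written for noisy-or parameters. Its form is closest to Zwiernik & Smith (2011, 2012), where our $H^2$ appears as the hyperdeterminant of the probability table. The lower bound in (2) is a case of the inequality of Harris (1960), and (3) is standard in the study of rounding errors (Higham, 2002). Our contribution is the error analysis that combines these ingredients.

## 3 Parameter Learning with Relative Errors

For a set of diseases $R\subseteq\{1,\dots,n\}$, define the *adjusted moments* and their estimates by

$$m_A=\frac{\bar M_A}{\prod_{k\in R}I_{k,A}},\qquad \hat m_A=\frac{\hat M_A}{\prod_{k\in R}\hat I_{k,A}}.\tag{4}$$

Here $\hat M_A$ is an empirical frequency, and $\hat I_{k,A}$ is the influence evaluated at estimated parameters. By (1), the $m_A$ are the negative moments of the network with $R$ deleted. In particular, $\bar M_A\le m_A\le1$.

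**Definition 1.** *A triplet of symptoms is* singly-coupled *by $D_i$ if all three are children of $D_i$ and every other parent has at most one child among them.*

The algorithm follows a *schedule*, a list of steps chosen from the graph alone. Each step names some symptoms and a set $R$ of their parents, so $|R|\le3K$.

> **Algorithm 1** Learning from a schedule (Halpern & Sontag, 2013)
>
> Perform the steps in order, keeping the first estimate of each parameter.
>
> *Learning step.* For a triplet $\{a,b,c\}$, compute $\hat m_A$ by (4) for its seven nonempty subsets. Convert these to a $2\times2\times2$ table $\hat T$ by inclusion–exclusion. Pass $\hat T$ to a *solver*, which estimates $p_i,f_{i,a},f_{i,b},f_{i,c}$ for the coupling disease $D_i$.
>
> *Noise step.* For a symptom $j$, let $R$ contain all of its parents and estimate $f_{0,j}=m_{\{j\}}$ by $\hat m_{\{j\}}$.

### 3.1 Solving Singly-coupled Triplets

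We first give an explicit solver. We abbreviate $m_{\{a,b\}}$ to $m_{ab}$, and similarly for other sets.

> **Algorithm 2** Closed-form solver
>
> From the seven negative moments of the input table, compute
>
> $$C_{jk}=m_{jk}-m_jm_k\qquad(jk=ab,\,ac,\,bc),$$
> $$C=m_{abc}-m_am_{bc}-m_bm_{ac}-m_cm_{ab}+2m_am_bm_c,$$
> $$H=\sqrt{C^2+4C_{ab}C_{ac}C_{bc}}.$$
>
> Return the parameters given by
>
> $$p_i=\frac{H+C}{2H},\qquad 1-f_{i,a}=\frac{2H}{H+C+2m_aC_{bc}},\tag{5}$$
>
> and symmetrically for $b$ and $c$. Clip each output to $[0,1]$, and return 0 for any output that is undefined over the reals.

**Lemma 1.** *On the exact moments of a singly-coupled triplet, Algorithm 2 returns the exact parameters. If each input moment has relative error at most $\rho>0$, then each output has error less than $L\rho$, where $L=2000/(\kappa\gamma^3)$.*

*Proof. Reduction to one disease.* For $k\ne i$ we have $I_{k,A}=\prod_{j\in A}I_{k,\{j\}}$, because either $k=0$ or $D_k$ has at most one child in the triplet. Thus $m_A=I_{i,A}\prod_{j\in A}x_j$ for some $x_a,x_b,x_c>0$.

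Divide both $m_A$ and $\hat m_A$ by $\prod_{j\in A}x_j$. The relative errors do not change. Neither do the outputs, since $C$, $H$ and $m_aC_{bc}$ are all divided by $x_ax_bx_c$. Writing $p=p_i$, $q=1-p$ and $g_j=1-f_{i,j}$, we may therefore assume that

$$m_A=I_{i,A}=\mathbb E\prod_{j\in A}(1-g_jD_i).$$

*Exact moments.* Now $C_{jk}$ and $C$ are mixed central moments of the variables $1-g_jD_i$, whose centered versions are $g_j(p-D_i)$. Hence

$$C_{jk}=pq\,g_jg_k,\qquad C=pq(p-q)\,g_ag_bg_c,\qquad H=pq\,g_ag_bg_c,$$

where the last identity uses $(p-q)^2+4pq=1$. It follows that $H+C=2pH$ and

$$H+C+2m_aC_{bc}=2pH+2(1-pg_a)H/g_a=2H/g_a.$$

This proves (5). The same identities give $|C|\le H\le C_{jk}$ and $\kappa\gamma^3/2\le H\le1$.

*Perturbed moments.* Put $\tau=36\rho/H$. Since $27\tau<L\rho$, it suffices to bound each error by $27\tau$. The outputs lie in $[0,1]$, so we may assume $\tau\le1/27$.

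Each of $C_{jk}$, $C$ and $m_aC_{bc}$ is a signed sum of at most six products of at most three moments. By (3), each therefore moves by at most $6\cdot6\rho=\tau H$.

Since $|C|\le H$, the term $C^2$ moves by at most $3\tau H^2$. Since $C_{jk}\ge H$, each $C_{jk}$ has relative error at most $\tau$. By (3), the term $4C_{ab}C_{ac}C_{bc}\le H^2$ then moves by at most $6\tau H^2$. So $H^2$, and hence $H$, has relative error at most $9\tau\le\frac13$.

Both fractions in (5) have the form $u/v$ with $0\le u\le v$ and $v\ge2H$. By the bounds above, $u$ and $v$ each move by at most $18\tau H\le9\tau v$. Therefore

$$\left|\frac{\hat u}{\hat v}-\frac uv\right|=\frac{\left|(\hat u-u)-\frac uv(\hat v-v)\right|}{\hat v}\le\frac{18\tau}{1-9\tau}\le27\tau .$$

Clipping cannot increase the error. ∎

### 3.2 Error in Adjusted Moments

Let $\beta\in(0,1]$ be a lower bound on the influences $I_{k,A}$ with $k\ge1$ and $|A|\le3$. By (2), we can always take $\beta=\mu^3$.

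**Lemma 2.** *Suppose that $\hat M_A$ has relative error at most $e/\beta$ and every parameter estimate used in (4) has error at most $e$. If $38Ke/\beta\le1$, then $\hat m_A$ has relative error at most $38Ke/\beta$.*

*Proof.* An influence is $1-p_k$ plus a product of at most four parameters in $[0,1]$. As $e\le1/38$, it moves by at most $e+(1+e)^4-1\le6e$, so its relative error is at most $6e/\beta$. The relative errors of the factors in (4) thus sum to at most $(1+3K\cdot6)e/\beta\le19Ke/\beta\le\frac12$. Apply (3). ∎

A general solver measures its input error on the table $T$ of the adjusted triplet. The entry of $T$ whose set of absent symptoms is exactly $B$ equals $\sum_{A\supseteq B}(-1)^{|A\setminus B|}m_A$, with $m_\emptyset=\hat m_\emptyset=1$. Each $m_A$ occurs in $2^{|A|}$ entries, and $\sum_{A\neq\emptyset}2^{|A|}=26$. Hence

$$\|\hat T-T\|_1\le26\max_A|\hat m_A-m_A|.\tag{6}$$

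### 3.3 Theoretical Properties

**Schedules and depth.** Let $\Theta$ be the set of parameters to be learned. It contains the priors and the failure probabilities of the edges, and it may also contain the noise parameters.

**Definition 2.** *A schedule that estimates all of $\Theta$ is* valid *if each of its triplets is singly-coupled once the corresponding $R$ is deleted, and each adjustment uses only estimates from earlier steps. A step that uses no estimates has* depth *0. Any other step has depth one more than the deepest step whose estimates it uses.*

Noise parameters that belong to $\Theta$ count toward the depth like any others, and including them raises the maximal depth by at most one. Steps that supply no new parameter are omitted. The first learning step supplies four parameters, so there are at most $|\Theta|-1$ steps.

**Theorem 1.** *A network with a valid schedule has all of its parameters determined by its moments of order at most three.*

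*Proof.* Append any missing noise steps, and run Algorithms 1 and 2 on the exact moments. By (4), Lemma 1 and induction, every step is exact. ∎

**Sample complexity.** The main theorem allows any solver, including a randomized one that draws fresh randomness on each call.

**Definition 3.** *A solver has* amplification *$f=f(\bar M_{\min},f_{\max},p_{\max},p_{\min},\hat\delta)\ge1$ if the following holds for the table $T$ of every singly-coupled triplet obeying these four bounds. Whenever $\|\hat T-T\|_1<\hat\epsilon$, with probability at least $1-\hat\delta$ its four outputs on $\hat T$ all have error less than $f\hat\epsilon$.*

Thus $f$ is the increase in error over a whole learning step, including any conversion of conditional probabilities to failure probabilities. It plays the same role in the original bound, which at depth 0 contains no other conditioning factor.

**Theorem 2.** *Suppose that the network has a valid schedule of maximal depth $d$. Let $0<\epsilon\le1$ and $0<\delta<1$, and let the solver have amplification $f$ at some $\hat\delta\le\delta/|\Theta|$. Given*

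$$N\ \ge\ 365\,f^{2}\left(\frac{1026\,fK}{\bar M_{\min}^{3}}\right)^{2d}\epsilon^{-2}\,\ln\frac{14|\Theta|^2}{\delta}$$

*independent samples, with probability at least $1-\delta$ Algorithm 1 achieves $|\hat\theta-\theta|<\epsilon$ for every $\theta\in\Theta$.*

For constant $d$ and $\hat\delta=\delta/(|\Theta|K^d)$, this is the bound of Halpern and Sontag,

$$N=O\!\left(f^{2d+2}\,K^{2d}\,\bar M_{\min}^{-6d}\,\epsilon^{-2}\ln(|\Theta|/\delta)\right).$$

Their hypothesis $\epsilon<\bar M_{\min}^3/(30Kf)$ is not needed, and neither is the factor $K^d$ in $\hat\delta$.

*Proof.* Set $\lambda=27\cdot38\,fK\mu^{-3}=1026\,fK\mu^{-3}$ and $e_\ell=\epsilon\lambda^{\ell-d}$, so that $e_0\le\dots\le e_d=\epsilon\le1$. We exclude two kinds of bad event.

First, let $\eta=e_0/(27f)$. Hoeffding's inequality (1963) states that an empirical frequency has error above $\eta$ with probability at most $2\exp(-2N\eta^2)$. The schedule uses at most $7|\Theta|$ frequencies. By the choice of $N$, they all have error at most $\eta$, except with probability at most $\delta/|\Theta|$.

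Second, say that a solver call at depth $\ell$ *fails* if $\|\hat T-T\|_1<e_\ell/f$ but some output has error at least $e_\ell$. Deleting diseases cannot decrease $\Pr(S_j=0)$, so Definition 3 applies to the adjusted triplet. Conditioned on the data and all earlier calls, the call fails with probability at most $\delta/|\Theta|$.

There are at most $|\Theta|-1$ calls, so with probability at least $1-\delta$ no bad event occurs. Assuming this, we show by induction that every step of depth $\ell$ has output errors below $e_\ell$. We first check that its adjusted moments satisfy

$$|\hat m_A-m_A|\le\frac{e_\ell}{27f}.\tag{7}$$

For $\ell=0$, this is the sampling bound. For $\ell\ge1$, apply Lemma 2 with $\beta=\mu^3$ and $e=e_{\ell-1}$. The frequencies have relative error at most $\eta/\mu^3\le e/\beta$ by (2), and the earlier estimates have error below $e$ by induction. Also $38Ke/\beta=e_\ell/(27f)\le1$. Since $m_A\le1$, the lemma gives (7).

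For a noise step, (7) already bounds the output error. For a learning step, (6) and (7) give $\|\hat T-T\|_1<e_\ell/f$. The call does not fail, so its outputs have error below $e_\ell$. ∎

**An explicit amplification factor.** A negative moment is a sum of table entries, and by (2) it is at least $\mu^3$. So if $\|\hat T-T\|_1<\hat\epsilon$, every moment has relative error at most $\hat\epsilon/\mu^3$. By Lemma 1, Algorithm 2 satisfies Definition 3 for every $\hat\delta$ with

$$f=2000\,\mu^{-3}\gamma^{-3}\kappa^{-1}.$$

The value that Halpern and Sontag obtain from the spectral analysis is of order $\mu^{-11}\gamma^{-10}\kappa^{-2}\,\hat\delta^{-1}\ln(1/\hat\delta)$. They suggested that the factor $\hat\delta^{-1}$ might be avoidable, and the bound above confirms this.

### 3.4 An Extension of the Main Bound

Definition 3 forces a conversion from relative to absolute error at every step. Algorithm 2 needs no such conversion, and omitting it improves the bound.

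**Theorem 3.** *Let $\beta=\max\{1-p_{\max},\mu^3\}$. With Algorithm 2 as the solver, the conclusion of Theorem 2 holds whenever*

$$N\ \ge\ 3\,\mu^{-3}L^{2}\,(38LK/\beta)^{2d}\,\epsilon^{-2}\ln(14|\Theta|/\delta).$$

*Proof.* Since $I_{k,A}\ge1-p_k$, this $\beta$ is allowed in Lemma 2. Set $\lambda=38LK/\beta$, $e_\ell=\epsilon\lambda^{\ell-d}$ and $\eta=e_0/L<1$.

The multiplicative Chernoff bound states that $\hat M_A$ has relative error above $\eta$ with probability at most $2\exp(-N\bar M_A\eta^2/3)$ (Mitzenmacher & Upfal, 2005). By (2) and a union bound, with probability at least $1-\delta$ all frequencies used have relative error at most $\eta$.

We induct on depth as before. The adjusted moments at depth $\ell$ have relative error at most $e_\ell/L$. For $\ell=0$ this is the sampling bound, and for $\ell\ge1$ it is Lemma 2 with $e=e_{\ell-1}$. The output errors are then below $e_\ell$, directly for a noise step and by Lemma 1 for a learning step. ∎

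Taking only $\beta\ge1-p_{\max}$, the dependence on $\mu$ is $\mu^{-3}$ at every depth. The original bound with the spectral solver has the dependence $\mu^{-28d-22}$.

## 4 Discussion

We have proved the identifiability and sample complexity theorems of Halpern and Sontag from the product form (1), scalar inequalities and binomial tail bounds. The product form does two jobs. It makes an adjustment a quotient, whose relative errors add, and it makes the private causes of a triplet a rescaling, which the solver ignores.

Like the original theorem, our results concern schedules of triplets. They do not cover the variant that uses pairs or the grid search for leftover parameters. The constants have not been optimized. The sample size is still exponential in the depth, and we do not know whether every estimator must pay this cost.
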